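# SHARP CAPACITY COSTS FOR SPARSE CAUSAL ROUTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Robust modular learning combines $p$ frozen generative experts so that the risk on any mixture of their domains exceeds the largest expert error by at most a *capacity cost* of $\log p$. Anonymous (2027) deploy such models by distilling them into a causal student that mixes all $p$ experts at every token, and leave sparse students unanalyzed. We determine how far their guarantee extends when only $s\ge2$ experts may be mixed per token. Suppose that the experts' next-token probabilities differ by a factor of at most $e^M$. We prove that the worst-case capacity cost of randomized top-$s$ routers lies between $\kappa(\log p-2\log s-3)$ and $\kappa\log p$, where $\kappa$ is the unique positive solution of
$$\kappa\,(e^{M/\kappa}-1)=s\log\Big(1+\frac{e^M-1}{s}\Big).$$
This *Routing Temperature* always exceeds $s/(s-1)$ and has order $\max\{1,M/\log s\}$. The lower bound holds even for routers that know the sources and have unlimited computation. Deterministic routers attain $6\kappa\log p$ in general, and the leading constant $\kappa$ when independent draws from a source share a prefix of bounded expected length. The upper bound rests on a sharp inequality between the expected logarithm of a sample mean and a power mean. We also construct perfect experts whose optimal teacher is reproduced exactly by a dense student, although every top-$s$ student has distillation error $\Omega(M\log p/\log s)$ once $M\ge2\log(4s)$.

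## 1 INTRODUCTION

A modular generative model keeps one frozen expert per domain and learns only the rule that combines them (Cortes et al., 2026). Anonymous (2027) study a family $\mathcal G_{\infty,1}$ of unnormalized combination rules. Their Theorem 5 gives a single gate whose risk on every mixture $\lambda$ of the domains is at most
$$\log\Big[\sum_{k=1}^p e^{\epsilon_k}\Big]-\mathsf D^\lambda_{\rm JSD},\tag{1}$$
where $\epsilon_k$ is the error of expert $k$ and $\mathsf D^\lambda_{\rm JSD}\ge0$ measures the diversity of the domains. The bound is at most $\max_k\epsilon_k+\log p$, whatever the sequence length.

That gate reads the whole sequence. For autoregressive use it is distilled into a *causal router*, which mixes the next-token distributions of all $p$ experts. The authors list the cost of this dense mixture as a limitation, and note that their guarantees do not cover top-$k$ routing (their Appendix F.1).

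One might expect (1) to survive sparsification. Indeed, a non-causal gate with one active expert satisfies it, and so does a dense causal router (Section 2). *We show that a router that is both sparse and causal cannot satisfy it in general, and we find the guarantee that replaces it.* The log-sum-exp in (1) must be taken at an explicit temperature $\kappa>1$. Table 1 summarizes the results.

**Table 1:** Worst-case risk in excess of $\max_k\epsilon_k$ for sequences of length $T$, under Assumption 1. Here $\kappa=\kappa_s(M)$, and $B$ is the collision length of Section 2.

| Causal router | Upper bound | Lower bound |
|---|---|---|
| Top-$s$, $s\ge2$, randomized | $\kappa\log p$ | $\kappa(\log p-2\log s-3)$ |
| Top-$s$, $s\ge 2$, deterministic | $\min\{6\kappa\log p,\ \kappa\log p+M\sqrt{(B/2)\log p}\}$ | the same, already with $B\le3$ |
| Top-$1$ | none independent of $T$ | $M\sqrt T/16$, already with $p=2$ |

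Our contributions are as follows.

**(i) A Tempered Guarantee.** Averaging $s$ experts drawn from a tempered posterior achieves (1) in expectation, with $\kappa\log\sum_ke^{\epsilon_k/\kappa}$ as its first term (Theorem 6). The key step is a sharp inequality for sample means (Theorem 5).

**(ii) A Matching Lower Bound.** No top-$s$ router improves the worst-case cost $\kappa\log p$ by more than $\kappa(2\log s+3)$, an amount independent of $p$ (Theorem 7).

**(iii) A Sparse Distillation Gap.** For large $M$, a loss of the same order occurs even with perfect experts and an input-independent optimal teacher (Theorem 11).

**(iv) Optimal Sparse Aggregation.** The same constant governs the worst-case regret for bounded exp-concave losses, with full information, when a forecaster may combine only $s$ experts per round (Corollary 12).

**Novelty relative to prior work.** The closest result is due to Saad & Blanchard (2023). They showed that averaging two experts sampled from exponential weights gives regret independent of the horizon, even with limited feedback. Our router uses their sampling idea. For the logarithmic loss, the coefficient of $\log p$ in their Theorem 3.1 is at least $M^2/\log(1+M^2/2)$, and their bounds do not improve when more experts may be mixed. We find the optimal coefficient for every $s\geq2$ and every $M$; for $s=2$ and large $M$ it is about $0.80M$. Our lower bound moreover holds against $p$ fixed sources that the router knows. Appendix A discusses further related work.

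## 2 PRELIMINARIES

Let $\mathcal Y$ be a finite vocabulary and write $[p]=\{1,\dots,p\}$. An *instance* consists of sources $\mathsf p_1,\dots,\mathsf p_p$ and experts $\pi_1,\dots,\pi_p$, all distributions on $\mathcal Y^T$. The expert errors are $\epsilon_k=\mathsf D_{\rm KL}(\mathsf p_k\|\pi_k)$. For a prefix $u$, we write $\pi_k(u)$ for its probability and $\pi_k(y\mid u)$ for the next-token distribution. Logarithms are natural.

For $\lambda$ in the simplex $\Delta$ over $[p]$, let $\mathsf p_\lambda=\sum_k\lambda_k\mathsf p_k$ and $\mathsf D^\lambda_{\rm JSD}=\sum_k\lambda_k\mathsf D_{\rm KL}(\mathsf p_k\|\mathsf p_\lambda)$. Every model $\pi$ satisfies
$$\mathsf D_{\rm KL}(\mathsf p_\lambda\|\pi)=\sum_k\lambda_k\mathsf D_{\rm KL}(\mathsf p_k\|\pi)-\mathsf D^\lambda_{\rm JSD}.\tag{2}$$
We write $\mathrm{LSE}_\kappa(\epsilon)=\kappa\log\sum_ke^{\epsilon_k/\kappa}$, which is at most $\max_k\epsilon_k+\kappa\log p$.

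The *collision length* of an instance is $B=\max_k\sum_{|u|<T}\mathsf p_k(u)^2$. The sum is the expected number of prefixes of length less than $T$ shared by two independent draws from source $k$.

**Assumption 1 (Bounded Disagreement).** *For some $M>0$, we have $0<\pi_k(y\mid u)\le e^M\pi_j(y\mid u)$ for all $j,k,u,y$.*

The token-level floor $\pi_k(y\mid u)\ge e^{-M_{\rm tok}}$ of Anonymous (2027, Assumption 18(ii)), imposed on $\mathcal Y^T$, implies Assumption 1 with $M=M_{\rm tok}$.

**Definition 2 (Top-$s$ Routers and Capacity Cost).** *A top-$s$ router assigns to each prefix $u$ weights $\gamma(u,\cdot)\in\Delta$ with at most $s$ nonzero entries. It defines the student*
$$\pi_\gamma(x)=\prod_{t=1}^T\sum_{k=1}^p\gamma(x_{<t},k)\,\pi_k(x_t\mid x_{<t}).$$
*A randomized router is a random such $\gamma$, independent of the data. The capacity cost is*
$$\mathcal C_s(p,M)=\sup\Big\{\inf_\gamma\max_{\lambda\in\Delta}\mathbb E_\gamma\,\mathsf D_{\rm KL}(\mathsf p_\lambda\|\pi_\gamma)-\max_k\epsilon_k\Big\}.$$
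*The infimum is over randomized top-$s$ routers. The supremum is over all $\mathcal Y$, $T$ and instances satisfying Assumption 1. Restricting the infimum to deterministic routers defines $\mathcal C^{\rm det}_s(p,M)$.*

The router may depend on the entire instance. The expectation lies outside the divergence, so a router is charged for the sparse mixture that it actually outputs.

**Unnormalized Teachers.** The family $\mathcal G_{\infty,1}$ consists of gates $g\ge0$ with $\sum_k\max_xg(x,k)\le1$. A gate defines the model $\pi_g(x)=\sum_kg(x,k)\pi_k(x)$, of mass $Z_g\le1$. Its risk is
$$\widetilde{\mathsf D}_{\rm KL}(\mathsf p\|\pi_g)=\mathbb E_{\mathsf p}\log(\mathsf p/\pi_g)+Z_g-1.$$
This divergence satisfies (2), is nonnegative, and vanishes only when $\pi_g=\mathsf p$. A *robust teacher* $g^*$ minimizes $\max_\lambda\widetilde{\mathsf D}_{\rm KL}(\mathsf p_\lambda\|\pi_g)$.

**Sparsity or Causality Alone.** Let $\sigma\in\Delta$ have $\sigma_k\propto e^{\epsilon_k}$. Any model of mass at most one that dominates every $\sigma_k\pi_k$ satisfies (1). The model $\max_k\sigma_k\pi_k$ qualifies, and it comes from a gate in $\mathcal G_{\infty,1}$ with one active expert per sequence. The model $\sum_k\sigma_k\pi_k$ also qualifies, and it comes from the dense causal router $\gamma(u,k)\propto\sigma_k\pi_k(u)$.

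## 3 TEMPERED SPARSE ROUTING

### 3.1 The Routing Temperature

**Definition 3 (Routing Temperature).** *For an integer $s\ge2$ and $M>0$, let $\eta=\eta_s(M)$ be the positive solution of*
$$\frac{e^{\eta M}-1}{\eta}=s\log\Big(1+\frac{e^M-1}{s}\Big),\tag{3}$$
*and let $\kappa=\kappa_s(M)=1/\eta$.*

**Lemma 4 (Properties of $\kappa$).** *The solution of (3) exists and is unique. Let $\xi_s$ be the positive root of $e^\xi=1+s\xi$. Then:*

*(a) $\eta<1-1/s$, $\ e^{\eta M}<s^2$, and $\eta_s(M)$ is nonincreasing in $M$;*

*(b) $\kappa\to s/(s-1)$ as $M\to0$, and $\kappa\sim M/\xi_s$ as $M\to\infty$;*

*(c) $\frac12\max\{1,M/\log s\}\le\kappa\le\frac52\max\{1,M/\log s\}$.*

**Table 2:** Approximate values of $\kappa_s(M)$.

| | $M\to0$ | $M=1$ | $M=10$ | $M\to\infty$ |
|---|---|---|---|---|
| $s=2$ | 2 | 2.40 | 8.80 | $0.80M$ |
| $s=4$ | 1.33 | 1.48 | 4.73 | $0.43M$ |
| $s=8$ | 1.14 | 1.21 | 3.34 | $0.30M$ |

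The next inequality explains the role of $\eta$.

**Theorem 5 (Sample Means Dominate Power Means).** *Let $s\ge2$, and let $X$ be a positive random variable with finite support and $\max X/\min X\le e^M$. Let $\overline X_s$ be the mean of $s$ independent copies of $X$. Then, for $\eta=\eta_s(M)$,*
$$\mathbb E\log\overline X_s\ \ge\ \frac1\eta\log\mathbb E X^\eta.\tag{4}$$
*For every larger exponent, the inequality fails for some such $X$.*

The proofs for this section are in Appendix B.

### 3.2 Algorithm and Robust Guarantees

**Algorithm 1 (Tempered Top-$s$ Router).** The inputs are a positive prior $w\in\Delta$ and an exponent $\beta>0$. Independently for each prefix $u$:

1. Form the distribution $w_k(u)\propto w_k\,\pi_k(u)^\beta$.
2. Draw $I_1,\dots,I_s$ independently from $w(u)$.
3. Set $\gamma(u,k)=\frac1s\,|\{i:I_i=k\}|$.

**Theorem 6 (Robust Guarantees for Top-$s$ Routers).** *Let $s\ge2$ and let Assumption 1 hold.*

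*(a) Algorithm 1 with $\beta=\eta$ satisfies, for every sequence $x$,*
$$\mathbb E_\gamma\log\pi_\gamma(x)\ge\kappa\log\sum_kw_k\pi_k(x)^{1/\kappa}.\tag{5}$$
*With $w_k\propto e^{\epsilon_k/\kappa}$, it follows that for all $\lambda\in\Delta$,*
$$\mathbb E_\gamma\,\mathsf D_{\rm KL}(\mathsf p_\lambda\|\pi_\gamma)\le\mathrm{LSE}_\kappa(\epsilon)-\mathsf D^\lambda_{\rm JSD}.$$

*(b) Some deterministic top-$s$ router satisfies, for all $\lambda\in\Delta$,*
$$\mathsf D_{\rm KL}(\mathsf p_\lambda\|\pi_\gamma)\le\min\Big\{\mathrm{LSE}_\kappa(\epsilon)+M\sqrt{\tfrac B2\log p},\ \ \mathrm{LSE}_{6\kappa}(\epsilon)\Big\}-\mathsf D^\lambda_{\rm JSD}.$$

**Interpretation.** The power mean $(\sum_kw_k\pi_k^{1/\kappa})^\kappa$ is at most $\sum_kw_k\pi_k$. It therefore equals $\pi_g$ for a gate $g(x,k)=w_k\rho(x)$ with $\rho\le1$, which belongs to $\mathcal G_{\infty,1}$. Inequality (5) thus identifies an unnormalized teacher whose raw log-likelihood a sparse student inherits, in expectation, on every sequence.

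## 4 FUNDAMENTAL LOWER BOUNDS

### 4.1 Optimality of the Routing Temperature

The following is our main lower bound. The proofs for this section are in Appendix C.

**Theorem 7 (Minimax Lower Bound).** *Let $s,m\ge2$, $n\ge1$, $p\ge m^n$ and $M>0$. There is an instance with $p$ experts and $m$ tokens that satisfies Assumption 1, has equal expert errors $\epsilon_k=\epsilon$, and has $B\le3$, such that every randomized top-$s$ router satisfies*
$$\max_k\mathbb E_\gamma\,\mathsf D_{\rm KL}(\mathsf p_k\|\pi_\gamma)\ge\epsilon+\kappa\,n\,(\log m-2\log s-3).$$
*All next-token probabilities of the experts are at least $1/(m+e^M-1)$.*

Taking $m=p$ and $n=1$, and applying Theorem 6, gives the following.

**Corollary 8 (Capacity Cost of Sparse Routing).** *For all $p,s\ge2$ and $M>0$,*
$$\kappa(\log p-2\log s-3)\le\mathcal C_s(p,M)\le\kappa\log p,\qquad \mathcal C_s(p,M)\le\mathcal C_s^{\rm det}(p,M)\le6\kappa\log p.$$

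**Interpretation.** In the hard instance, each expert favors its own token by a factor $e^M$. Its source favors that token by only about $e^{\eta M}$. The sources are adjusted so that, under a uniform prior on the domain, the next token is exactly uniform. The router therefore gains nothing by selecting the currently most plausible experts. Up to a summable correction, it loses $\kappa$ nats for each nat that the tokens reveal about the domain. Nearly $\log p$ nats are revealed in this way.

**The Token-Level Floor.** The result is also asymptotically sharp under the original assumption of Anonymous (2027). With $M=M_{\rm tok}-\log2$ and $m=\lfloor e^M\rfloor$, the instance of Theorem 7 respects the floor $e^{-M_{\rm tok}}$. Fix $s$, let $p\to\infty$, and then let $M_{\rm tok}\to\infty$. By Theorems 6 and 7 and Lemma 4(b), the optimal coefficient of $\log p$ for randomized routers is $(1+o(1))M_{\rm tok}/\xi_s$.

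The next two propositions explain the restrictions in Theorem 6.

**Proposition 9 (Top-1 Routing).** *For every $T\ge1$ and $M>0$, there is an instance with $p=2$, equal errors $\epsilon$, and Assumption 1 satisfied, on which every randomized top-1 router has worst-case risk at least $\epsilon+M\sqrt T/16$.*

**Proposition 10 (Deterministic Routing).** *If $p$ is a power of $s+1$, then $\mathcal C_s^{\rm det}(p,M)\ge M\log p/\log(s+1)$. For $s\ge2$ and all sufficiently large $M$, this exceeds $\kappa\log p$.*

### 4.2 Structural Distillation into Sparse Students

The inheritance theorem of Anonymous (2027, Theorem 10) controls the student's additional risk through the distillation error $\delta=\mathsf D_{\rm KL}(\pi_{g^*}/Z_{g^*}\|\pi_\gamma)$. For sparse students, this error can be large regardless of how the router is trained.

**Theorem 11 (Sparse Distillation Gap).** *Let $s,n\ge1$, $M>0$ and $p=(2s)^n$. There is an instance satisfying Assumption 1, with all $\epsilon_k=0$, that has the following properties.*

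*(a) The constant gate $1/p$ is a robust teacher. Every robust teacher defines the same model $\pi_{g^*}$, with $Z_{g^*}=1$, and a dense causal student equals this model.*

*(b) Every top-$s$ student has*
$$\delta\ge\frac{M-\log(4s)}{2\log(2s)}\,\log p,$$
*and its worst-case risk exceeds the teacher's by at least $\delta$.*

For $s\ge2$ and $M\ge2\log(4s)$, this has the same order as the upper bound of Theorem 6. Letting $M\to\infty$ shows that Assumption 1 cannot be dropped.

### 4.3 Prediction with Expert Advice

Consider full-information prediction with $p$ experts against an oblivious adversary. Call a loss $\ell(z,y)$ on a convex prediction set *$(\alpha,R)$-regular* if $z\mapsto e^{-\alpha\ell(z,y)}$ is concave and $|\ell(z,y)-\ell(z',y)|\le R$ for all $z,z',y$.

**Corollary 12 (Optimal Sparse Aggregation).** *Let $p,s\ge2$, $\alpha,R>0$ and $\kappa=\kappa_s(\alpha R)$. For every $(\alpha,R)$-regular loss, a randomized forecaster that averages $s$ experts per round has expected regret at most $(\kappa/\alpha)\log p$. For some such loss and horizon, every forecaster that plays convex combinations of at most $s$ experts has worst-case expected regret at least $(\kappa/\alpha)(\log p-2\log s-3)$.*

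## 5 CONCLUSION

Under bounded disagreement, randomized causal routing with $s\geq2$ active experts preserves the form of the robust modular guarantee and raises its temperature from $1$ to $\kappa_s(M)$. The resulting worst-case cost $\kappa_s(M)\log p$ is optimal up to a term independent of $p$. One active expert gives no guarantee independent of the sequence length, and two suffice. When experts disagree strongly, the cost then falls only like $1/\log s$. Appendix D states the limitations.

## A EXTENDED DISCUSSION OF RELATED WORK

### A.1 Aggregation with Few Experts

The telescoping argument behind (5) is the usual analysis of exponential weights (Vovk, 1998; Kivinen & Warmuth, 1999). The principle that a one-round inequality determines the optimal coefficient of $\log p$ is due to Vovk. Our work solves that inequality for sparse mixtures, and proves tightness against known sources with a remainder independent of $p$.

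The qualitative difference between mixing one expert and two appears in Saad & Blanchard (2023). Proposition 9 is the classical two-coin argument. Hanneke et al. (2021) obtain near-optimal mistake bounds with sparse majority votes. The sparse mixture approximations of Li & Barron (1999) have error of order $1/s$, which accumulates with $T$ if they are applied separately at each token.

### A.2 Sparse Mixtures of Experts

Nguyen et al. (2026) and Ghosh et al. (2026) study how sparse routing affects estimation from finite samples. Here the experts are frozen and the sources are known, so our lower bounds persist with unlimited data.

### A.3 Variational Bounds and Proof Techniques

If $X$ is an importance weight, the left side of (4) is the importance weighted bound of Burda et al. (2016). The right side is the Rényi bound of order $1-\eta$ of Li & Turner (2016). Daudel et al. (2023) study a family connecting the two. Theorem 5 gives the exact order at which the first dominates the second for all finitely supported weights of a given range.

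Its proof uses two classical tools: extreme points of moment sets, and the rule of signs for Bernstein polynomials. Lemma 14 verifies a form of the central condition of van Erven et al. (2015). Adapting the sources to the posterior so as to keep the output uniform, as in Theorem 7, is similar in spirit to posterior matching (Shayevitz & Feder, 2011).

## B TEMPERED SPARSE ROUTING

### B.1 Properties of the Routing Temperature

*Proof of Lemma 4.* Define
$$\phi(t)=-\log\Big(\frac1s+\frac{s-1}se^{-t}\Big).$$
This function is strictly concave and increases to $\log s$, with $\phi(0)=0$ and $\phi'(0)=1-1/s$. Equation (3) can be written as
$$\int_0^Me^{\eta t}\,dt=\int_0^Me^{\phi(t)}\,dt.$$
The left side is strictly increasing in $\eta$. On $(0,M)$, concavity gives $t\phi(M)/M<\phi(t)<(1-1/s)t$. Hence there is a unique solution, and
$$\phi(M)/M<\eta<1-1/s.\tag{6}$$
This also gives the limit as $M\to0$.

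The function $\phi(t)-\eta t$ is concave and vanishes at $0$, so it is first positive and then negative. The integral of $e^{\phi(t)}-e^{\eta t}$ over $[0,M]$ is zero. Its integral over $[0,M']$ is therefore nonnegative for $M'\le M$. This means that $\eta_s(M')\ge\eta_s(M)$.

Next, $(e^{\eta M}-1)/(\eta M)$ is the average of $e^\phi$ over $[0,M]$. This average is below $s$ and tends to $s$ as $M\to\infty$. Thus $\eta M<\xi_s$ and $\eta M\to\xi_s$. Since $s^2-1\ge2s\log s$, we have $\xi_s\le2\log s$. This proves (a), (b) and the lower bound in (c).

Finally, $\phi(\log s)=\log\frac{s^2}{2s-1}\ge\frac25\log s$, because $s^{8/5}\ge2s-1$ for $s\ge2$. Concavity and monotonicity give $\phi(M)\ge\frac25\min\{M,\log s\}$. The upper bound in (c) now follows from (6). ∎

### B.2 The Sample Mean Inequality

**Lemma 13 (Two-Point Reduction).** *Let $f(z)=-\log z$, or let $f(z)=z^{-\theta}$ with $\theta>0$. Among the laws of $X$ on a fixed finite subset of $(0,\infty)$ with a given value of $\mathbb EX^\beta$, the quantity $\mathbb Ef(\overline X_s)$ is maximized by a law with at most two atoms.*

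*Proof.* We have
$$-\log z=\int_0^\infty\frac{e^{-tz}-e^{-t}}t\,dt,\qquad z^{-\theta}=\frac1{\Gamma(\theta)}\int_0^\infty t^{\theta-1}e^{-tz}\,dt.$$
The quantity $\mathbb Ee^{-t\overline X_s}=(\mathbb Ee^{-tX/s})^s$ is a convex function of the law of $X$. Hence so is $\mathbb Ef(\overline X_s)$. The feasible laws form a polytope defined by nonnegativity and two linear equations. A convex function attains its maximum at a vertex, and each vertex has at most two nonzero coordinates. ∎

*Proof of Theorem 5.*

**Step 1: Reduction.** By Lemma 13 with $\beta=\eta$, it suffices to treat laws with at most two atoms. A single atom gives equality. After scaling, assume that $X=\ell$ with probability $q$ and $X=1$ otherwise, where $1<\ell\le e^M$.

Power means increase with the exponent, and $\eta_s(M)\le\eta_s(\log\ell)$. We may therefore assume that $\eta=\eta_s(\log\ell)$.

Put $a=s/(\ell-1)$ and $h_j=\log\frac{a+j+1}{a+j}$. Equation (3) then says that $(\ell^\eta-1)/\eta=sh_0$. With $N\sim\mathrm{Bin}(s,q)$, the two sides of (4) are
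$$F(q)=\mathbb E\log(1+N/a),\qquad G(q)=\frac1\eta\log(1-q+q\ell^\eta).$$
They agree at $q=0$ and at $q=1$. We show that $F-G$ first increases and then decreases.

**Step 2: The derivative.** Differentiating gives
$$F'(q)=s\sum_{j=0}^{s-1}\binom{s-1}jq^j(1-q)^{s-1-j}h_j,\qquad G'(q)=\frac{sh_0}{1-q+q\ell^\eta}.$$
Use $s\binom{s-1}j=(s-j)\binom sj$ and $s\binom{s-1}{j-1}=j\binom sj$ to obtain
$$(1-q+q\ell^\eta)\big(F'(q)-G'(q)\big)=\sum_{j=1}^s\binom sjq^j(1-q)^{s-j}\,b_j,\tag{7}$$
where the term $j=0$ has cancelled and
$$b_j=(s-j)h_j+j\ell^\eta h_{j-1}-sh_0=jh_{j-1}(\ell^\eta-\rho_j),\qquad\rho_j=\frac{s(h_0-h_j)/j+h_j}{h_{j-1}}.$$

**Step 3: The sequence $\rho_j$ is nondecreasing.** We have $h_j=\int_a^{a+1}\frac{dz}{j+z}$, and hence $\frac{h_0-h_j}j=\int_a^{a+1}\frac{dz}{z(j+z)}$. Multiplying the numerator and denominator of $\rho_j$ by $j+a$ gives
$$\rho_j=\int_a^{a+1}\Big(1+\frac sz\Big)\frac{j+a}{j+z}\,dz\ \Big/\ \int_{a-1}^a\frac{j+a}{j+z}\,dz.$$
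For $j\ge1$, the ratio $(j+a)/(j+z)$ is positive on both ranges. It is nondecreasing in $j$ when $z\ge a$, and nonincreasing in $j$ when $z\le a$. So $\rho_j$ is nondecreasing.

**Step 4: One sign change.** By Step 3, there is $j_0\in\{0,\dots,s\}$ such that $b_j\ge0$ for $j\le j_0$ and $b_j\le0$ for $j>j_0$. Put $v=q/(1-q)$. The sum (7) has the sign of $\sum_j\binom sjb_jv^{j-j_0}$, and every term of this last sum is nonincreasing in $v$.

Therefore $F'-G'$ is nonnegative on an initial part of $(0,1)$ and nonpositive on the rest. Since $F-G$ vanishes at both endpoints, $F\ge G$.

**Sharpness.** Take $\ell=e^M$ and an exponent $\eta'>\eta_s(M)$. Then $G'(0)=(\ell^{\eta'}-1)/\eta'>sh_0=F'(0)$, so the inequality fails for small $q$. ∎

### B.3 A Negative Moment Inequality

The next lemma is used only for the bound $\mathrm{LSE}_{6\kappa}$.

**Lemma 14.** *In the setting of Theorem 5, let $\theta=\eta/3$. Then $\mathbb E[X^\theta]\;\mathbb E[\overline X_s^{\,-\theta}]\le1$.*

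*Proof.* By Lemma 13 with $\beta=\theta$ and scaling, assume that $X\in\{1,\ell\}$ with $1<\ell\le e^M$. Take independent copies $X_0,\dots,X_s$ and put $W_i=sX_i/\sum_{j\ne i}X_j$. Each $\mathbb EW_i^\theta$ equals the product in the statement. It suffices to show that $\sum_iW_i^\theta\le s+1$ for every realization.

*Case 1: exactly one $X_i$ equals $\ell$.* Put $\Lambda=\log(1+(\ell-1)/s)$ and $z=\theta\log\ell$. The sum equals $e^z+se^{-\theta\Lambda}$. We have $\theta\Lambda\le z$. The monotonicity in Lemma 4(a) gives $s\Lambda\ge(\ell^\eta-1)/\eta$, that is, $s\theta\Lambda\ge(e^{3z}-1)/3$. Thus
$$s(1-e^{-\theta\Lambda})\ge s\theta\Lambda\,e^{-z}\ge(e^z-1)\,\frac{e^{-z}+1+e^z}3\ge e^z-1,$$
as required.

*Case 2: all other realizations.* The maximum of the $X_i$ is attained at least twice, so every $W_i\le s$. Also $W_i/(s+W_i)=X_i/\sum_jX_j$, which implies
$$\sum_{i=0}^s\frac{W_i-1}{s+W_i}=0.$$
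It therefore suffices to show that
$$\chi(y):=\frac{(s+1)(y-1)}{s+y}-\frac{y^\theta-1}\theta\ge0\qquad\text{for }0<y\le s.$$

The derivative $\chi'(y)$ has the sign of $(s+1)y^{(1-\theta)/2}-s-y$. This expression is concave and vanishes at $y=1$. Its slope there is positive, since $\theta<\frac13\le\frac{s-1}{s+1}$. So $\chi$ decreases to $\chi(1)=0$ on $(0,1]$, and on $[1,\infty)$ it first increases and then decreases. It remains to check that $\chi(s)\ge0$.

The quantity $(s^\theta-1)/\theta$ increases with $\theta$. For $s=2$ we have $\theta<\frac16$, so $\chi(2)\ge\frac34-6(2^{1/6}-1)>0$. For $s\ge3$ we have
$$\chi(s)\ge\frac{s^2-1}{2s}-3(s^{1/3}-1).$$
The right side is positive at $s=3$, and its derivative in $s$ is at least $\frac12-3^{-2/3}>0$. ∎

### B.4 Robust Guarantees

*Proof of Theorem 6.* The weights of Algorithm 1 telescope:
$$\prod_{t=1}^T\sum_kw_k(x_{<t})\,\pi_k(x_t\mid x_{<t})^\beta=\sum_kw_k\,\pi_k(x)^\beta.\tag{8}$$
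Fix $x$ and $t$, and let $X=\pi_I(x_t\mid x_{<t})$ with $I\sim w(x_{<t})$. By Assumption 1, $\max X/\min X\le e^M$. The student probability $\pi_\gamma(x_t\mid x_{<t})$ has the law of $\overline X_s$.

**Part (a).** Apply Theorem 5 at each $t$, sum, and use (8). This gives (5), and in particular $\mathbb E_\gamma\log\pi_\gamma(x)\ge\log\pi_k(x)+\kappa\log w_k$. With $w_k\propto e^{\epsilon_k/\kappa}$,
$$\mathbb E_\gamma\,\mathsf D_{\rm KL}(\mathsf p_k\|\pi_\gamma)\le\epsilon_k-\kappa\log w_k=\mathrm{LSE}_\kappa(\epsilon).$$
Identity (2) extends the bound to mixtures.

**Part (b), first bound.** For the same random router, let $D_k=\mathsf D_{\rm KL}(\mathsf p_k\|\pi_\gamma)$. Up to a constant, $D_k$ is the sum over prefixes $u$ of the independent terms
$$-\mathsf p_k(u)\sum_y\mathsf p_k(y\mid u)\log\pi_\gamma(y\mid u).$$
By Assumption 1, each term lies in an interval of length $M\mathsf p_k(u)$. Hoeffding's lemma shows that $D_k-\mathbb ED_k$ is sub-Gaussian with variance proxy $M^2B/4$. Hence
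$$\mathbb E\max_k(D_k-\mathbb ED_k)\le M\sqrt{(B/2)\log p}.$$
Some realization of $\gamma$ attains this bound. Part (a) and (2) finish the argument.

**Part (b), second bound.** Run Algorithm 1 with $\beta=\theta=\eta/3$ and $w_k\propto e^{\epsilon_k/(6\kappa)}$. Let
$$\Phi(x)=\sum_kw_k\big(\pi_k(x)/\pi_\gamma(x)\big)^\theta.$$
By (8), $\Phi(x)$ is a product of $T$ independent factors. Each has mean at most one by Lemma 14. So some realization of $\gamma$ satisfies $\sum_jw_j\,\mathbb E_{x\sim\mathsf p_j}\Phi(x)\le1$.

Keeping a single term gives $w_k^2\,\mathbb E_{\mathsf p_k}(\pi_k/\pi_\gamma)^\theta\le1$ for every $k$. By Jensen's inequality,
$$\mathsf D_{\rm KL}(\mathsf p_k\|\pi_\gamma)\le\epsilon_k-\frac2\theta\log w_k=\mathrm{LSE}_{6\kappa}(\epsilon).$$
Identity (2) again extends this to mixtures. ∎

## C FUNDAMENTAL LOWER BOUNDS

All constructions use the vocabulary $[m]$, the constant $d=e^M-1$, and the distributions
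$$Q_j(y)=\frac{1+d\,\mathbf 1_{y=j}}{m+d},\qquad j\in[m].$$
These differ by a factor of at most $e^M$. A mixture of them with weights $v$ gives token $y$ the probability $(1+dv_y)/(m+d)$. If $v$ has at most $s$ nonzero entries, concavity gives
$$\sum_y\log(1+dv_y)\le s\log(1+d/s).\tag{9}$$

### C.1 The Minimax Lower Bound

*Proof of Theorem 7.* We first take $n=1$ and $p=m$. Put $A=e^{\eta M}$ and $c=A-1$. Lemma 4(a) gives $c<s^2$. By (3), the right side of (9) equals $c/\eta$.

**Step 1: Construction.** Draw $K$ uniformly from $[m]$, and then draw the sequence from $\mathsf p_K$. We define the conditionals by induction on the prefix $u$. Let $\mu$ be the posterior of $K$ given $u$, and let $S=\{k:\mu_k>s^{-2}\}$.

- *Contest step* ($S=\varnothing$). Set
$$\pi_k(\cdot\mid u)=Q_k,\qquad\mathsf p_k(y\mid u)=\frac{1+c\,\mathbf 1_{y=k}-c\mu_y}m.$$
The source probabilities are positive because $c\mu_y<1$, and they sum to one.
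- *Reveal step* ($S\ne\varnothing$). All experts are uniform. A source $k\in S$ emits the token $k$. A source $k\notin S$ emits a uniform token from $[m]\setminus S$.

After a token of probability zero, we leave $\mu$ unchanged. The construction commutes with simultaneous permutations of tokens and domains, so all $\epsilon_k$ equal a common value $\epsilon$.

Fix a deterministic top-$s$ router. At a prefix $u$ of positive probability, let $Y$ be the next token and $\mu'$ the updated posterior. Define
$$r(u)=\mathbb E\Big[\log\frac{\pi_K(Y\mid u)}{\pi_\gamma(Y\mid u)}\ \Big|\ u\Big].$$
By the chain rule,
$$\frac1m\sum_k\mathsf D_{\rm KL}(\mathsf p_k\|\pi_\gamma)-\epsilon=\sum_{t=1}^T\mathbb E\,r(x_{<t}).\tag{10}$$

Let $H$ denote entropy, put $b=1+2\log s$, and define the potential
$$\Psi(\mu)=H(\mu)+\tfrac{16}9\|\mu\|_2^2+b\,\mathbf 1\{\mu\text{ is a point mass}\}.$$
We claim that at every step, conditionally on $u$,
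$$\eta\,r(u)\ge\Psi(\mu)-\mathbb E\Psi(\mu').\tag{11}$$
Write $J=H(\mu)-\mathbb EH(\mu')$. This is the mutual information between $K$ and $Y$ given $u$.

**Step 2: Contest steps.** Here $\sum_k\mu_k\mathsf p_k(y\mid u)=1/m$, so $Y$ is uniform. Therefore
$$r(u)=\frac Mm\sum_y\mu_y(A-c\mu_y)-\frac1m\sum_y\log\big(1+d\gamma(u,y)\big).$$
Using (9) and $\eta M=\log A$,
$$m\eta\,r(u)\ge\sum_y\big[\mu_y(A-c\mu_y)\log A-c\mu_y\big].$$
The mutual information satisfies
$$mJ=\sum_y\big[\mu_y(A-c\mu_y)\log(A-c\mu_y)+(1-\mu_y)(1-c\mu_y)\log(1-c\mu_y)\big].$$
Subtract the second sum from the first, and write $v=\mu_y$. By $\log z\ge1-1/z$, the term indexed by $y$ is
$$\begin{aligned}
&v(A-cv)\log\frac A{A-cv}+(1-v)(1-cv)\log\frac1{1-cv}-cv\\
&\qquad\ge v(A-cv)\frac{cv}A+(1-v)(1-cv)cv-cv\\
&\qquad=-c^2v^2\Big(\frac vA+1-v\Big)\ \ge\ -c^2v^2.
\end{aligned}$$
Hence
$$\eta\,r(u)\ge J-\frac{c^2}m\|\mu\|_2^2.\tag{12}$$

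Bayes' rule gives $\mu'_k-\mu_k=c\mu_k(\mathbf 1_{Y=k}-\mu_Y)$, and $\mathbb E\mu'=\mu$. For coordinate $k$, keep only the event $Y=k$ and use $\mu_k\le s^{-2}\le\frac14$. This gives
$$\mathbb E\|\mu'\|_2^2-\|\mu\|_2^2=\mathbb E\|\mu'-\mu\|_2^2\ge\frac{c^2}m\sum_k\mu_k^2(1-\mu_k)^2\ge\frac9{16}\cdot\frac{c^2}m\|\mu\|_2^2.\tag{13}$$
The indicator in $\Psi(\mu)$ is zero, so (12) and (13) imply (11).

**Step 3: Reveal steps.** The experts agree, so $r(u)=0$. If $\mu$ is a point mass, then $\mu'=\mu$ and (11) holds.

Otherwise let $\omega=\sum_{k\in S}\mu_k$. The token reveals $K$ when $K\in S$, and otherwise reveals only that $K\notin S$. Thus
$$J=\sum_{k\in S}\mu_k\log\frac1{\mu_k}+(1-\omega)\log\frac1{1-\omega}\le2\omega\log s+\omega=b\,\omega.$$
The posterior $\mu'$ is a point mass with probability at least $\omega$. Also $\mathbb E\|\mu'\|_2^2\ge\|\mu\|_2^2$. So the right side of (11) is at most $J-b\omega\le0$.

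**Step 4: Summation.** Let $\mu^{(T)}$ be the final posterior. Summing (11) gives
$$\eta\sum_{t=1}^T\mathbb E\,r(x_{<t})\ge\log m-\mathbb EH(\mu^{(T)})-\tfrac{16}9-b.\tag{14}$$

By (13), each contest step increases $\|\mu\|_2^2$ by at least $c^2/(2m^2)$ in expectation. This quantity is a submartingale bounded by one, so the expected number of contest steps is at most $2m^2/c^2$. Each reveal step at which $\mu$ is not a point mass shrinks its support, so there are at most $m$ such steps. Point masses are absorbing. It follows that
$$T\cdot\mathbb P(\mu^{(T)}\text{ is not a point mass})\le m+2m^2/c^2.$$

Choose $T\ge\frac92(m+2m^2/c^2)\log m$. Then $\mathbb EH(\mu^{(T)})\le\frac29$, and (10) and (14) give
$$\frac1m\sum_k\mathsf D_{\rm KL}(\mathsf p_k\|\pi_\gamma)\ge\epsilon+\kappa(\log m-2\log s-3).\tag{15}$$
This bounds an average over $k$ for every deterministic router. It therefore holds in expectation for every randomized router.

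**Step 5: General $n$ and $p$.** Index the domains by $(k_1,\dots,k_n)\in[m]^n$. Concatenate $n$ independent blocks, using source and expert $k_i$ of the construction above in block $i$.

Under the uniform prior, $k_i$ is independent of the earlier blocks. Conditionally on those blocks, a top-$s$ router acts in block $i$ as a top-$s$ router over the $m$ original experts. So the excess in (15) adds over the blocks. To reach $p>m^n$, duplicate a source and its expert. This creates no new sparse mixtures.

Finally, let $T'$ be the total length. Prepend $\lceil\log_2T'\rceil$ tokens that are independent and uniform under every source and expert. They leave the errors unchanged and merely give the router a random seed, so the lower bound persists. Prefixes shorter than this header contribute at most $\sum_{t\ge0}m^{-t}\le2$ to $B$. Each of the $T'$ remaining prefix lengths contributes at most $1/T'$. Thus $B\le3$. ∎

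### C.2 Top-1 and Deterministic Routers

*Proof of Proposition 9.* Take $m=2$ and $\pi_k=Q_k^{\otimes T}$. Let source $k$ emit independent tokens, each equal to $k$ with probability $(1+\zeta)/2$, where $\zeta=1/(4\sqrt T)$. The two errors are equal by symmetry. Each use of the wrong expert costs $M\zeta$ in expectation.

The per-token divergence between the sources is $\zeta\log\frac{1+\zeta}{1-\zeta}\le\frac83\zeta^2$. By Pinsker's inequality, their laws on prefixes are within total variation $\sqrt{1/12}<\frac12$. Under the uniform prior, any router therefore uses the wrong expert with probability at least $\frac14$ at each position. The average excess risk is at least $TM\zeta/4=M\sqrt T/16$. ∎

*Proof of Proposition 10.* Take $m=s+1$, $p=m^n$ and $T=n$. For $k\in[m]^n$, let $\pi_k=Q_{k_1}\otimes\dots\otimes Q_{k_n}$, and let $\mathsf p_k$ be the point mass at the sequence $k$. The errors are equal.

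Given a deterministic router, build $k$ token by token, each time choosing a token that none of the active experts favors. Then $\log(\pi_k(k)/\pi_\gamma(k))=nM$, which proves the bound.

For $s\ge2$, the function $e^\xi-1-s\xi$ is negative at $\xi=\log(s+1)$. Hence $\xi_s>\log(s+1)$, and the last claim follows from Lemma 4(b). ∎

### C.3 The Sparse Distillation Gap

*Proof of Theorem 11.* Take $m=2s$ and $T=n$. For $k\in[m]^n$, let $\mathsf p_k=\pi_k=Q_{k_1}\otimes\dots\otimes Q_{k_n}$. The average of the sources is the uniform distribution $U$. By symmetry, $D=\mathsf D_{\rm KL}(\mathsf p_k\|U)$ does not depend on $k$. Identity (2) gives, for any model $\pi$,
$$\frac1p\sum_k\widetilde{\mathsf D}_{\rm KL}(\mathsf p_k\|\pi)=D+\widetilde{\mathsf D}_{\rm KL}(U\|\pi).\tag{16}$$

The constant gate $1/p$ defines the model $U$ and has worst-case risk $D$. By (16), it is a robust teacher, and every robust teacher has $\pi_{g^*}=U$. The dense router with uniform weights also produces $U$. This proves (a).

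For a top-$s$ student, (9) shows that at every prefix the divergence from the uniform next-token law to the student's is at least
$$\log\Big(1+\frac d{2s}\Big)-\frac12\log\Big(1+\frac ds\Big)\ge\frac12\log\Big(1+\frac d{2s}\Big)-\frac12\log2\ge\frac{M-\log(4s)}2.$$
Summing over the $n=\log p/\log(2s)$ positions gives the bound on $\delta$. By (16), the student's worst-case risk is at least $D+\delta$. ∎

### C.4 Prediction with Expert Advice

*Proof of Corollary 12.* Let $\eta=\eta_s(\alpha R)$, and let $z_{k,t}$ be the prediction of expert $k$ in round $t$. Run exponential weights with a uniform prior and learning rate $\alpha\eta$. In each round, play the mean of $s$ experts sampled independently from the current weights.

Put $X=e^{-\alpha\ell(z_{I,t},y_t)}$, where $I$ is drawn from those weights. Then $\max X/\min X\le e^{\alpha R}$. By exp-concavity, the forecaster's loss is at most $-\alpha^{-1}\log\overline X_s$. Theorem 5 and the telescoping (8) give expected regret at most $\log p/(\alpha\eta)$.

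For the lower bound, use Steps 1–4 of Appendix C.1 with $m=p$ and $M=\alpha R$. The loss $\ell(z,y)=-\alpha^{-1}\log(1+dz_y)$ on the simplex is $(\alpha,R)$-regular. Let expert $k$ predict the $k$th vertex at contest steps and the barycenter at reveal steps.

These predictions are functions of past outcomes, so any sparse forecaster is a randomized top-$s$ router. By (15), its expected regret against expert $K$ on the random sequence is at least $(\kappa/\alpha)(\log p-2\log s-3)$. That sequence is drawn independently of the forecaster, so some fixed sequence forces at least this expected regret. ∎

## D LIMITATIONS

- **Router computation.** We count the experts in each output mixture and leave the router unrestricted. This strengthens the lower bounds. However, a direct implementation of Algorithm 1 evaluates every expert on the prefix. We do not prove that a small network can learn its weights.
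- **Sampling.** The results concern explicit next-token distributions, as needed for scoring or compression. An unconditional sample from $\sum_kw_k\pi_k$ can be drawn using a single expert.
- **Deterministic constants.** Without a bound on $B$, we determine the leading coefficient of $\mathcal C_s^{\rm det}$ only within a factor of six. Proposition 10 shows that it can exceed $\kappa$.
- **Perfect experts.** The instance that attains $\kappa$ has imperfect experts and long sequences. For perfect experts, Theorem 11 establishes the order of the cost when $M\ge2\log(4s)$, but not its exact constant.
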